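# WHEN IS ISOTONIC MODAL REGRESSION BASED ON SPACINGS CONSISTENT?

Claude

*Autonomous unpublished manuscript*

Let the mode $\theta(t)$ of a jointly continuous, positive density $p(t,\cdot)$ be nondecreasing in $t$ and lie inside a known bounded interval. Sager and Thisted suggested estimating $\theta$ by dividing $n$ observations into $m$ columns, cutting each column into boxes at every $k$th order statistic, and choosing the nondecreasing path of boxes with the smallest product of areas. Assuming that $m$ and the number of boxes per column tend to infinity, we prove that this estimator is $L^1$-consistent if and only if $k+m^2/n\to\infty$. Thus gaps between adjacent observations suffice, provided the columns are much more numerous than $n^{1/2}$. If instead $k$ is fixed and $m=o(n^{1/2})$, the estimator approaches the maximizers of $\int\{(k+1)\log p(t,\phi)+\log\phi'\}\,dt$, none of which is $\theta$. For a replicated design and quadratic peaks, $k=1$ and $m\asymp n^{5/6}$ give integrated squared risk $O(n^{-1/3}\log^2 n)$.

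*AMS subject classifications.* Primary 62G05, 62G20; secondary 62G30, 60K35.

*Key words and phrases.* Isotonic regression; mode; spacings; consistency; last passage percolation; limiting curve.

**1. Introduction.** For $0\le t\le1$, let $p(t,\cdot)$ be a probability density whose mode $\theta(t)$ is known to be nondecreasing in $t$. One may locate a mode by fixing the length of an interval and maximizing the number of observations in it (Chernoff, 1964). One may also fix the number $k$ of spacings that the interval covers and minimize its length (Venter, 1967). We call $k$ the *span*. The following results show the part it has played.

EXAMPLES. (i) For a single sample, the consistency theorems of Venter (1967) and Sager (1975) require a span which tends to infinity. So does the nearest-neighbor theory of Dasgupta and Kpotufe (2014).

(ii) For a single sample and $k=1$, the location of the shortest gap remains random. Bayramoglu (2026) derives a limiting density proportional to $p^2$ from a Poisson approximation hypothesis, and proposes smoothing such locations over subsamples.

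(iii) Sager and Thisted (1982) carry Chernoff's method over to isotonic regression. They divide the data into $m$ columns of square cells and maximize the product of the counts along a nondecreasing path. Their consistency theorem requires $m=o(n^{1/2})$.

(iv) The same authors suggest a Venter version, in which each column is cut at every $k$th observation and the product of the areas is minimized. For a fixed number of columns, they observe that consistency with growing span follows from Sager (1975). They leave the case $m\to\infty$ unexamined, and we know of no later treatment.

(v) Neighbor statistics of fixed order can be consistent after averaging. Instances are the entropy estimator of Kozachenko and Leonenko (1987) and the split-sample rules of Ryu and Kim (2022).

In (v), the points at which distances are measured are not chosen to make those distances small. In (iv) they are, and the path may pick an accidentally short box in every column. Only the order restriction hinders it. Can that restriction alone do the smoothing which is normally the job of a growing span?

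We show that it can, and determine when. For fixed $k$ the condition is $m/n^{1/2}\to\infty$, the reverse of the condition in (iii). With few columns, a fixed span fails however many observations each column contains, and we identify the curves to which the estimator is then attracted.

Section 2 defines the estimate. Section 3 proves the criterion for consistency, Section 4 treats the case of few columns, and Section 5 gives a rate for $k=1$. Section 6 contains examples. Our use of superadditivity, scaling and thin rectangles follows the work of Hammersley (1972) and Deuschel and Zeitouni (1995) on longest increasing subsequences, where the integrand corresponding to ours is $(p\phi')^{1/2}$.

**2. The estimate.** The data are $m$ independent random samples, called *columns*, each of size $r$, so that $n=mr$. Column $j$ has density $p_j$ and distribution function $F_j$. Cut it at its order statistics of ranks $k,2k,\dots$. The resulting left-open intervals are its *boxes*, and there are about $N=r/k$ of them. The numbers $m,r,k$ and the densities $p_j$ may depend on $n$.

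Let $[a,b]$ be a fixed interval known to contain the modes. To avoid infinite lengths, we clip every box to $[a-1,b+1]$. For $x\in[a,b]$, let $\ell_j(x)$ be the length of the clipped box of column $j$ containing $x$. The estimate is any measurable minimizer of

$$\prod_{j=1}^m\ell_j(x_j),\qquad a\le x_1\le\cdots\le x_m\le b. \tag{1}$$

Column widths do not depend on the path, so this is the same as minimizing the product of areas. We identify a sequence $(x_j)$ with the step function equal to $x_j$ on $((j-1)/m,j/m]$, and write $\hat\theta_n$ for the minimizer.

ASSUMPTIONS.

1. $p$ is continuous and positive on $[0,1]\times\mathbb R$.
2. $p(t,\cdot)$ has a unique maximum point $\theta(t)\in(a,b)$, and $\theta$ is nondecreasing.
3. $\max_j|p_j(x)-p(j/m,x)|\to0$, uniformly on bounded sets of $x$.
4. $m\to\infty$ and $N\to\infty$.

Assumption 3 holds for the *replicated design* $p_j=p(j/m,\cdot)$. It also covers independent uniform covariates, with columns separated at equally spaced order statistics of the covariates. In that case one conditions on the separating observations and discards them.

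Let $\mathscr G$ be the set of nondecreasing functions from $[0,1]$ to $[a,b]$. It is compact in the $L^1$ norm $\|\cdot\|$. Since $\theta$ is continuous, convergence to $\theta$ in $\mathscr G$ is equivalent to uniform convergence on compact subsets of $(0,1)$.

Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $n$. An event has *overwhelming probability* if its complement has probability at most $e^{-cm}$ for some $c>0$.

**3. $k$ and $m$ arbitrary.**

THEOREM 1. *Let Assumptions 1–4 hold.*

(a) *If $k+m^2/n\to\infty$, then for every $\varepsilon>0$ we have $\|\hat\theta_n-\theta\|\le\varepsilon$ with overwhelming probability.*

(b) *If $k+m^2/n$ is bounded, then for some $\varepsilon>0$ we have $\|\hat\theta_n-\theta\|>\varepsilon$ with overwhelming probability.*

*Hence $\hat\theta_n$ is consistent in probability if and only if $k+m^2/n\to\infty$. In case* (a) *it is strongly consistent if $m/\log n\to\infty$.*

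The idea is that a monotone path can inspect about $N/m=n/(km^2)$ new boxes per column. If this number is small, the path must accept the boxes it meets, and their logarithmic lengths average out. If $k$ is large, there is little to choose between boxes. Otherwise a steep path is rewarded with a wider choice, and this reward competes with the density.

Every subsequence has a further subsequence in one of three cases:

(A) $k\to\infty$;

(B) $k$ is fixed and $N/m\to\beta\in[0,\infty)$;

(C) $k$ is fixed and $N/m\to\infty$.

Until the proof of Theorem 1, we assume that one of them holds.

Let $G$ have the gamma distribution with shape $k$ and unit scale, and put $Y=-\log(G/k)$. Let $B=\max(N/m,2)$, and define $q_n$ by $P(Y>q_n)=1/B$. Write $D_j(x)$ for the $p_j$-probability of the clipped box containing $x$, and $\bar p_j(x)=D_j(x)/\ell_j(x)$ for the average density on that box. Then

$$-\log\ell_j(x)=\log\bar p_j(x)+Z_j(x)+\log N+q_n,\qquad Z_j(x)=-\log\{ND_j(x)\}-q_n. \tag{2}$$

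The variables $\sup_{a\le x\le b}|\log\bar p_j(x)-\log p(j/m,x)|$ are independent and bounded. Their means tend to zero uniformly in $j$. Indeed, since $r/k\to\infty$, any fixed interval contains $2k$ observations with probability tending to one, so the longest clipped box shrinks to zero. By Hoeffding's inequality, for every $\varepsilon>0$ and with overwhelming probability, $\hat\theta_n$ maximizes

$$H_n(x_1,\dots,x_m)=\frac1m\sum_{j=1}^m\{\log p(j/m,x_j)+Z_j(x_j)\}$$

to within $\varepsilon$. We study the second term on a single column, then on a block of columns, and then on a rectangle.

LEMMA 1. *Let $I\subset[a,b]$ be an interval of length $s/m$, where $s>0$, and let $M=\max_I Z_j$. There is $\kappa=c\sqrt k$ such that, uniformly in $j$, $I$ and $z\ge0$:*

(a) $P(M>z)\le C(1+s)e^{-\kappa z}$;

(b) $P(M<-z)\le C_se^{-z/2}$.

*Moreover,* (c) *if $k\to\infty$ and $s$ is fixed, then $M\to0$ in probability, uniformly in $j$ and $I$.*

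PROOF. The density of $Y$ is proportional to $\exp(-ky-ke^{-y})$. It is log-concave, so its hazard rate is nondecreasing. The variance of $Y$ is at most $2/k$, and its median lies in $[0,C/\sqrt k]$. By Chebyshev's inequality, the cumulative hazard increases by at least an absolute constant over the four standard deviations preceding the median. The hazard rate above the median is therefore at least $\kappa=c\sqrt k$. Consequently

$$P(Y>q_n+z)\le \frac{e^{-\kappa z}}B,\qquad P(Y>q_n-z)\ge\min\Big(\frac12,\frac{e^{\kappa z}}B\Big),\qquad 0\le q_n\le \frac{C\log B}{\kappa}. \tag{3}$$

Pass to the scale $y=NF_j(x)$, in which the sample is uniform on $[0,N]$. The clipped boxes are determined by the points in $[0,Nu]$, where $u=F_j(b+1)\le1-c$. Compare the law of these points with that of a Poisson process of rate $k$. On configurations of $\nu$ points, the likelihood ratio is

$$P\{\mathrm{Poisson}(r(1-u))=r-\nu\}\,/\,P\{\mathrm{Poisson}(r)=r\}\le C.$$

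It is thus enough to prove the lemma for the Poisson process. Its cuts form a renewal process with gaps distributed as $G/k$.

The interval $I$ becomes a window $[y,y+A]$, with $A\asymp sN/m$, at distance at least $cN$ from the clipping points. Clipping only shortens a gap, and a gap which meets the window and is clipped retains length at least $cN>1$. We may therefore ignore clipping.

If $M>z$, some cut in $[y-1,y+A]$ is followed by a gap shorter than $e^{-q_n-z}\le1$. The expected number of cuts in that interval is at most $A+2$, and the gap following a cut is independent of the past. Hence $P(M>z)\le(A+2)P(Y>q_n+z)$, which gives (a).

The gap containing $y$ lies between the $k$th Poisson points to the left and right of $y$. Its mean length is at most 2, so

$$P(M<-z)\le2e^{q_n-z}.$$

This proves (b) if $B\le B_0(s)$, or if $z\ge2q_n$.

For larger $B$, the window contains at least $kA/2$ Poisson points, except with probability $e^{-A/8}$. It then contains the first $\lfloor A/4\rfloor$ complete gaps after $y$. These gaps are unconditionally independent, so (3) gives

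$$P(M<-z)\le2\exp(-c_sB)+\exp(-c_se^{\kappa z}). \tag{4}$$

If $z\le2q_n$, then $B\ge e^{cz}$, and (b) follows from (4).

In (c), the upper bound follows from (a). The lower bound follows from (4) along subsequences on which $B\to\infty$. If $B$ is bounded, then $q_n\to0$. If the gap containing $y$ is longer than $1+3\varepsilon$, it contains one of $O(1/\varepsilon)$ fixed intervals of length $1+\varepsilon$. That interval then holds at most $k$ points, an event whose probability tends to zero. ∎

A *block of slope $s$* consists of $J$ consecutive columns and an interval $I\subset[a,b]$ of length $Js/m$. Its *corner* is $(j/m,\min I)$, where $j$ is its first column. Its *value* $T$ is the maximum of $\sum Z_j(x_j)$ over nondecreasing choices of $x_j\in I$ in these columns.

Divide $I$ into $J$ equal cells. There are at most $4^J$ nondecreasing assignments of cells to columns. Also, $T$ is at least the *diagonal sum*, obtained by maximizing the $i$th column over the $i$th cell. Lemma 1, independence and Jensen's inequality give a constant $\lambda_0>0$ such that

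$$Ee^{\lambda T/J}\le\{C(1+s)\}^{\lambda/\lambda_0}\quad(0<\lambda\le\lambda_0J),\qquad Ee^{-T/(4J)}\le C_s. \tag{5}$$

LEMMA 2. *There is a finite, concave, nondecreasing function $g$ on $(0,\infty)$ with the following property. Consider blocks of a given slope $s_n\to s>0$ whose corners satisfy $p^-\le p\le p^+$, where $p^->0$. For every $\varepsilon>0$,*

$$\lim_{J\to\infty}\limsup_{n\to\infty}\ \sup_{\rm blocks}P\{T/J\notin[g(p^-s)-\varepsilon,\ g(p^+s)+\varepsilon]\}=0.$$

*In case* (A), *and in case* (B) *with $\beta=0$, $g$ is constant. In case* (B) *with $\beta>0$, $g(v)=k^{-1}\log(1+v)+O(1)$. In case* (C), *$g(v)=k^{-1}\log v+\text{constant}$.*

PROOF. We may consider a sequence of blocks whose corners converge to a point $(t,x)$. Put $v=sp(t,x)$. We show that, for fixed $J$, $T$ converges in law to a variable $T_J(v)$ which is nondecreasing in $v$ and satisfies $T_J(v)/J\to g(v)$ in probability. This suffices, since $p^-s\le v\le p^+s$.

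In case (A), $T$ lies between the diagonal sum and the sum of the column maxima over $I$. By Lemma 1(c), $T\to0$ in probability, and we take $g=0$.

Now let $k$ be fixed. On the scale $y=NF_j(x)$, the window has length $o(N)$. Enlarge it by $\sqrt N$ on each side. The total variation distance between the binomial $(r,\pi)$ and Poisson $(r\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984). So the points in the enlarged window are within distance $o(1)$ of a Poisson process.

Given these points, the number of observations to their left is binomial with variance tending to infinity. It is therefore asymptotically uniform modulo $k$. Thus the cuts in the enlarged window are within distance $o(1)$ of a *stationary* renewal process with gaps $G/k$. With probability tending to one, they determine all the boxes meeting the original window.

Finally, on $I$ the $J$ maps $x\mapsto m\{F_j(x)-F_j(\min I)\}$ all differ by $o(1)$ from the increasing affine map of $I$ onto $[0,Jv]$.

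*Case* (B). Take independent copies of the stationary renewal process, and let $\Delta_i(y)$ be the length of the gap of the $i$th copy containing $y$. Put

$$R_J(A)=\max_{0\le y_1\le\cdots\le y_J\le A}\ \sum_{i=1}^J-\log\Delta_i(y_i).$$

Almost surely, the copies have no common point and no point at either end of the window. Small perturbations of positions therefore do not change which gaps can be joined by a nondecreasing path. It follows that $T$ converges in law to $R_J(J\beta v)-J\lim q_n$.

The proof of Lemma 1 applies to the stationary process, with $A=B=w\ge2$. By the resulting version of (5), $ER_J(Jw)/J$ differs by a bounded amount from the upper $1/w$ quantile of $Y$. This quantile is $k^{-1}\log w+O(1)$, because $P(Y>z)\sim Ce^{-kz}$.

We use Kingman's (1973) theorem in the following form. If an integrable superadditive array $X_{l,l'}$ is a shift-covariant function of an i.i.d. sequence, and $\sup_J EX_{0,J}/J<\infty$, then $X_{0,J}/J$ converges almost surely and in mean to a constant. Apply it to the maxima over copies $l+1,\dots,l'$ and windows $[lw,l'w]$. We obtain $R_J(Jw)/J\to\gamma(w)$ for every $w\ge0$.

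The function $\gamma$ is nondecreasing and equals $k^{-1}\log(1+w)+O(1)$. Concatenating paths shows that it is midpoint concave, and hence concave. Take $g(v)=\gamma(\beta v)-\lim q_n$.

*Case* (C). Here $BP\{k(Y-q_n)>w\}\to e^{-w}$. Let $Y_1,Y_2,\dots$ be the negative logarithms of the successive gaps after the first cut in the window. The points $(i/B,\,k(Y_i-q_n))$ converge in law to a Poisson process of intensity $e^{-w}dy\,dw$ (Resnick, 1987, Chapter 3).

By the law of large numbers, after positions are divided by $B$, both ends of the $i$th gap are $i/B+o_P(1)$, uniformly for $i\le CB$. The value of $Z_j$ on the gap straddling the left end of the window tends to $-\infty$ in probability.

Take $J$ independent copies of the limiting process. Let $S_J(A)$ be the maximum of $w_1+\dots+w_J$, where $(y_i,w_i)$ is a point of the $i$th copy and $0\le y_1\le\dots\le y_J\le A$. The diagonal sum and Lemma 1 show that the terms of an optimal sum for $T$ are bounded in probability. Only finitely many limiting points therefore matter, and $kT$ converges in law to $S_J(Jv)$.

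The map $(y,w)\mapsto(vy,w+\log v)$ preserves the intensity. Hence $S_J(Jv)$ has the law of $S_J(J)+J\log v$. By (5), Fatou's lemma and Kingman's theorem, $S_J(J)/J$ converges to a finite constant. This gives the stated $g$. ∎

In every case,

$$0\le g(v')-g(v)\le C\log(v'/v),\qquad 0<v\le v'. \tag{6}$$

In case (B), this follows from the bound $vg'(v)\le2\{g(v)-g(v/2)\}\le C$ on the right derivative. We put $g(0)=g(0+)$, which may be $-\infty$.

LEMMA 3. *Let $R=[t,t']\times[x,x']\subset[0,1]\times[a,b]$ be a nondegenerate rectangle. Put $s=(x'-x)/(t'-t)$, and let $p^-$ and $p^+$ be the extreme values of $p$ on $R$. Let $T(R)$ be the maximum of $\sum_{t<j/m\le t'}Z_j(x_j)$ over nondecreasing sequences in $[x,x']$. For every $\varepsilon>0$, with overwhelming probability,*

$$(t'-t)g(p^-s)-\varepsilon\le T(R)/m\le(t'-t)g(p^+s)+\varepsilon.$$

PROOF. Divide the columns into $L\sim(t'-t)m/J$ groups of $J$, leaving fewer than $J$ over.

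For the lower bound, fix $s'<s$ and give successive groups successive intervals of length $Js'/m$. There is room to give each leftover column a further interval of length $1/m$. By Lemma 2 and (5), if $J$ is large, each block has $ET/J\ge g(p^-s')-\varepsilon$.

The block values are independent and have uniformly bounded exponential moments. Chernoff's bound therefore shows that their sum is at least $JL\{g(p^-s')-2\varepsilon\}$ with overwhelming probability. By Lemma 1(b), the leftover columns contribute at least $-\varepsilon m$ with overwhelming probability. Let $s'\uparrow s$ and $\varepsilon\downarrow0$.

For the upper bound, fix a large integer $K$ and divide $[x,x']$ into $KL$ equal cells. Given a path, let $i_l$ be the cell it occupies at the end of group $l$, and put $i_0=1$. In group $l$, the path stays within $d_l=i_l-i_{l-1}+1$ consecutive cells. We have $\sum d_l\le(K+1)L$, and there are at most $2^{(K+1)L}$ sequences $(i_l)$.

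Choose $\lambda$ with $\varepsilon\lambda\ge(K+1)\log2$. A block made of $d$ cells has slope $(1+o(1))sd/K$. We claim that, for $J$ large, all such blocks satisfy

$$\lambda^{-1}\log Ee^{\lambda T/J}\le g(p^+sd/K)+\varepsilon d/K+\varepsilon.$$

For $d\ge d_0$, with $d_0$ independent of $J$, this follows from (5), since the bound there grows only logarithmically in $d$. For the finitely many $d<d_0$, it follows from Lemma 2 and the uniform integrability supplied by (5) at $2\lambda$.

By concavity, the right sides sum along any $(i_l)$ to at most $L\{g(p^+s(1+1/K))+3\varepsilon\}$. By independence and Markov's inequality, the probability that some $(i_l)$ has $\sum T/J>L\{g(p^+s(1+1/K))+5\varepsilon\}$ is at most

$$2^{(K+1)L}e^{-2\lambda\varepsilon L}\le e^{-\lambda\varepsilon L}.$$

By Lemma 1(a), the leftover columns contribute at most $\varepsilon m$ with overwhelming probability. Since $K$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

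For $\phi\in\mathscr G$, with almost-everywhere derivative $\phi'$, define

$$\Phi(\phi)=\int_0^1\big\{\log p(t,\phi(t))+g\big(p(t,\phi(t))\,\phi'(t)\big)\big\}\,dt\in[-\infty,\infty).$$

PROPOSITION 1. *The set $\mathscr M$ of maximizers of $\Phi$ is nonempty and compact. For every $\varepsilon>0$, $\hat\theta_n$ is within $\varepsilon$ of $\mathscr M$ with overwhelming probability.*

PROOF. Put $t_i=i/Q$. Given rectangles $R_i$ over the intervals $[t_{i-1},t_i]$, with slopes $s_i$ and extreme densities $p_i^\pm$, write

$$\Sigma^\pm=Q^{-1}\sum_{i=1}^Q\{\log p_i^\pm+g(p_i^\pm s_i)\}.$$

If the graph of $\psi\in\mathscr G$ lies in these rectangles, then $\int_{t_{i-1}}^{t_i}\psi'\le s_i/Q$. Jensen's inequality gives

$$\Phi(\psi)\le\Sigma^+. \tag{7}$$

*Lower bound.* Suppose $\Phi(\phi)>-\infty$. We show that $\max H_n\ge\Phi(\phi)-\varepsilon$ with overwhelming probability. By (6), mixing $\phi$ with a small multiple of the linear function from $a$ to $b$ lowers $\Phi$ by arbitrarily little. So we may assume that $\phi$ is strictly increasing.

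Let $R_i$ have vertical side $[\phi(t_{i-1}),\phi(t_i)]$. Concatenating optimal paths and using Lemma 3 gives $\max H_n\ge\Sigma^--\varepsilon/2$ with overwhelming probability. By (6),

$$\Sigma^+-\Sigma^-\le CQ^{-1}\sum_i\log(p_i^+/p_i^-).$$

This tends to zero as $Q\to\infty$, since at most $(b-a)/\delta$ of the rectangles are taller than $\delta$. Now apply (7).

*Upper bound.* Let $\phi\in\mathscr G$ and $\alpha>\Phi(\phi)$. Let $R_i$ have vertical side

$$[\phi(t_{i-1}-)-Q^{-2},\ \phi(t_i+)+Q^{-2}]\cap[a,b],$$

where $\phi(0-)=a$ and $\phi(1+)=b$. By monotonicity, these rectangles contain the graphs of all functions in some $L^1$-neighborhood $U$ of $\phi$ in $\mathscr G$.

Let $Q\to\infty$. At each interior point $t$ where $\phi$ is differentiable, the rectangle over $t$ shrinks to $(t,\phi(t))$ and its slope tends to $\phi'(t)$. The averages $Q^{-1}\sum s_i$ are bounded, and $g(v)\le C+C\log(1+v)$. The positive parts of the step functions defining $\Sigma^+$ are therefore uniformly integrable. Fatou's lemma gives $\limsup\Sigma^+\le\Phi(\phi)$.

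Fix $Q$ with $\Sigma^+<\alpha$. By (7), $\Phi<\alpha$ on $U$. By Lemma 3, with overwhelming probability $H_n<\alpha$ for every path in $U$.

The first of these conclusions shows that $\Phi$ is upper semicontinuous, so $\mathscr M$ is nonempty and compact. On the compact set of functions at distance at least $\varepsilon$ from $\mathscr M$, we have $\Phi<\alpha$ for some $\alpha<\max\Phi$. Cover that set by finitely many neighborhoods $U$. The two bounds show that, with overwhelming probability, it contains no near-maximizer of $H_n$. ∎

LEMMA 4. *In case* (B) *with $\beta>0$, and in case* (C), *every $\phi\in\mathscr M$ has an absolutely continuous version with $\phi(0)=a$ and $\phi(1)=b$.*

PROOF. Let $\mu$ be the Stieltjes measure of $\phi$ on $[0,1]$, including atoms $\phi(0+)-a$ at 0 and $b-\phi(1-)$ at 1. If $\mu$ is not absolutely continuous, there are nondegenerate intervals $I$ for which $\rho=\mu(I)/\int_I(1+\phi')$ is arbitrarily large.

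Spread the mass $\mu(I)$ uniformly over $I$. Since $p$ is bounded above and below on $[0,1]\times[a,b]$, (6) and Jensen's inequality show that $\Phi$ increases by at least

$$|I|\Big\{g\Big(\frac{\mu(I)}{|I|}\Big)-g\Big(\frac1{|I|}\int_I(1+\phi')\Big)-C\Big\}.$$

Both arguments of $g$ are at least 1, so Lemma 2 bounds this below by $|I|(k^{-1}\log\rho-C)$. This is positive for large $\rho$, a contradiction. ∎

PROOF OF THEOREM 1. Under the hypothesis of (a), only case (A) and case (B) with $\beta=0$ can occur. There $g$ is constant, so $\mathscr M=\{\theta\}$. Apply Proposition 1 along a subsequence which lies in one case and attains $\limsup m^{-1}\log P(\|\hat\theta_n-\theta\|>\varepsilon)$. This shows that the limit superior is negative.

If (b) fails, there is a subsequence, lying in one case, and numbers $\varepsilon_n\to0$ such that $m^{-1}\log P(\|\hat\theta_n-\theta\|\le\varepsilon_n)\to0$. The case is either (B) with $\beta>0$ or (C). Since $\theta(0)>a$, Lemma 4 shows that $\theta$ is at positive distance from the compact set $\mathscr M$. This contradicts Proposition 1.

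The last assertions follow by applying (b) to subsequences and from the Borel–Cantelli lemma. ∎

**4. $k$ fixed, $m=o(n^{1/2})$.** In this case the unknown constant in $g$ has no effect on the maximizers, and the limit is explicit. Define

$$\Psi(\phi)=\int_0^1\{(k+1)\log p(t,\phi(t))+\log\phi'(t)\}\,dt.$$

THEOREM 2. *Let Assumptions 1–4 hold, with $k$ fixed and $m^2/n\to0$.*

(a) *For every $\varepsilon>0$, with overwhelming probability $\hat\theta_n$ is within $\varepsilon$ of the set of maximizers of $\Psi$ over $\mathscr G$. Each maximizer is absolutely continuous and runs from $a$ to $b$.*

(b) *If each $p(t,\cdot)$ is log-concave on $[a,b]$, the maximizer $\phi$ is unique, and $\sup_{0<t\le1}|\hat\theta_n(t)-\phi(t)|\to0$ in probability.*

(c) *If $\partial_xp$ exists and is continuous, every maximizer is twice continuously differentiable, has $\phi'>0$, and satisfies*

$$\Big(\frac1{\phi'}\Big)'(t)=(k+1)\,\partial_x\log p(t,\phi(t)),\qquad\phi(0)=a,\quad\phi(1)=b. \tag{8}$$

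PROOF. We are in case (C), where $k\Phi-\Psi$ is constant. Proposition 1 and Lemma 4 give (a).

In (b), both terms of $\Psi$ are concave, and the second is strictly concave in $\phi'$. Two maximizers therefore have the same derivative almost everywhere, and by (a) they coincide. The convergence is uniform because the functions are monotone with values in $[a,b]$, and $\phi$ is continuous with $\phi(0)=a$ and $\phi(1)=b$.

For (c), put $S(t)=(k+1)\partial_x\log p(t,\phi(t))$. If $\xi$ is bounded and $\int\xi\phi'=0$, then $a+\int_0^t\phi'(1+\delta\xi)$ belongs to $\mathscr G$ for small $|\delta|$. Differentiating $\Psi$ at $\delta=0$ gives

$$\int_0^1\xi(u)\Big\{1+\phi'(u)\int_u^1S\Big\}\,du=0.$$

The expression in braces is therefore a constant multiple $\lambda\phi'(u)$. Thus $1/\phi'(u)=\lambda-\int_u^1S$ almost everywhere. The right side is continuously differentiable. It cannot vanish on $[0,1]$, since it is Lipschitz and its reciprocal is integrable. This proves (8). ∎

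**5. $k=1$, $m$ large.** With span one, each column contributes only the gap between two adjacent observations. The estimator nevertheless converges at a polynomial rate, and no smoothness of $\theta$ enters the bound.

THEOREM 3. *Let Assumptions 1, 2 and 4 hold for the replicated design, with $k=1$ and $r\le m$. Suppose that there are $c_1,c_2>0$ such that, for all $t$ and all $x\in[a-1,b+1]$,*

$$c_1(x-\theta(t))^2\le\log p(t,\theta(t))-\log p(t,x)\le c_2(x-\theta(t))^2. \tag{9}$$

*Then*

$$E\int_0^1(\hat\theta_n-\theta)^2\,dt\le C\Big\{\frac{\log^2r}{r^2}+\Big(\frac rm\Big)^{1/2}\log^{3/2}m\Big\}.$$

*For $m\asymp n^{5/6}$, the right side is $O(n^{-1/3}\log^2n)$.*

PROOF. Here $N=r$, and $q_n$ is an absolute constant.

First we control the mean of $Z_j$. Regard the transformed sample $F_j(X)$ as uniform on a circle of unit length. The length of the circular gap covering a fixed point has a law which does not depend on the point. For $x\in[a,b]$, the gap covering $F_j(x)$ has length $D_j(x)$, except on an event of probability at most $2(1-c)^r$. On that event both quantities lie in $[c,1]$. So there is a constant $\mu_r$ with

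$$|EZ_j(x)-\mu_r|\le Ce^{-cr}\qquad\text{for all $j$ and } x\in[a,b]. \tag{10}$$

Next let $O_j(I)$ be the oscillation of $Z_j$ on an interval $I\subset[a,b]$ of length $h/r$. The expected number of observations in $I$ is at most $Ch$. Given an observation at a specified location, the probability content $D$ of either adjacent clipped gap satisfies $P(|\log rD|>z)\le Ce^{-z}$. If $O_j(I)>z$, some gap adjacent to an observation in $I$ has $|\log rD|>z/2$. Hence

$$P\{O_j(I)>z\}\le Che^{-z/2},\qquad z\ge0. \tag{11}$$

The same bound, with $h=1$, holds for $|Z_j(x)|$.

If $|W|$ has the tail bound (11), Taylor expansion gives $Ee^{\lambda(W-EW)}\le e^{Ch\lambda^2}$ for $|\lambda|\le1/4$. Consider at most $e^V$ sums, where $V\ge1$, each consisting of $m$ independent centered variables of this kind. The usual exponential maximal inequality bounds the expectation of their largest absolute value by

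$$C\{(mhV)^{1/2}+V\}. \tag{12}$$

For $l\ge0$, divide $[a,b]$ into $2^lr$ equal cells, and let $\pi_lx$ be the left end of the cell containing $x$. There are at most $(m+1)^{2^lr}$ nondecreasing sequences of $m$ such cells. Choose $L$ with $2^L\asymp(m/r)^{1/2}$, and write

$$Z_j(x_j)=Z_j(\pi_0x_j)+\sum_{l=1}^L\{Z_j(\pi_lx_j)-Z_j(\pi_{l-1}x_j)\}+\{Z_j(x_j)-Z_j(\pi_Lx_j)\}.$$

Apply (12) at level $l$, with $h=C2^{-l}$ and $V=2^lr\log(m+1)$. After centering and summing over $j$, that level contributes at most $C\{(mr\log m)^{1/2}+2^lr\log m\}$ to the expected supremum over paths.

The last term is bounded by the oscillation on a cell of level $L$. These oscillations have total mean at most $Cm2^{-L}$, and (12) applies to their centered sums. Adding the contributions, we obtain

$$E\Xi\le C(mr)^{1/2}\log^{3/2}m,\qquad \Xi=\sup_{x_1\le\dots\le x_m}\Big|\sum_j\{Z_j(x_j)-EZ_j(x_j)\}\Big|. \tag{13}$$

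Finally, put $\theta_j=\theta(j/m)$, and let $\ell_j^*$ be the length of the longest clipped box in column $j$. The elementary bound on the largest uniform spacing gives $E(\ell_j^*)^2\le Cr^{-2}\log^2r$. By (9),

$$\log\bar p_j(x)\le\log p_j(\theta_j)-\tfrac12c_1(x-\theta_j)^2+c_1(\ell_j^*)^2,\qquad \log\bar p_j(\theta_j)\ge\log p_j(\theta_j)-c_2(\ell_j^*)^2.$$

Compare $\hat\theta_n$ with the admissible sequence $(\theta_j)$ in (1). By (2) and (10),

$$\tfrac12c_1\sum_j\{\hat\theta_n(j/m)-\theta_j\}^2\le(c_1+c_2)\sum_j(\ell_j^*)^2+2\Xi+Cme^{-cr}.$$

Take expectations and use (13). Since $\theta$ is monotone, passing from the average over design points to the integral costs at most a factor of 2 and a term $C/m$. ∎

**6. Examples.** (i) *Polynomially many columns.* Let $k$ be fixed and $m\asymp n^\alpha$, with $0<\alpha<1$. By Theorem 1, the estimator is consistent exactly when $\alpha>1/2$. The choice $k=1$, $\alpha=5/6$ of Theorem 3 uses only about $n^{1/6}$ observations per column.

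In the remaining examples, $k$ is fixed and $m=o(n^{1/2})$.

(ii) *No trend.* Suppose $p(t,\cdot)=p$ for every $t$. Let $F$ be the distribution function on $[a,b]$ with density proportional to $p^{k+1}$. Up to a constant, $\Psi(\phi)=\int\log(F\circ\phi)'$, so Jensen's inequality shows that the unique maximizer is $F^{-1}$. For $N(\mu,\sigma^2)$ data, the estimator converges to the quantile function of $N(\mu,\sigma^2/(k+1))$ truncated to $[a,b]$, although the true modal regression is constant.

(iii) *Smooth peaks.* If $\partial_xp$ is continuous, the right side of (8) vanishes wherever $\phi=\theta$. A limiting curve can therefore agree with $\theta$ on an interval only if $\theta$ is affine and strictly increasing there. The failure is not merely an effect at the ends of $[0,1]$.

(iv) *Sharp peaks.* Let $p(t,x)=(2\sigma)^{-1}e^{-|x-\theta(t)|/\sigma}$, with $\theta$ affine of slope $\rho$. Put $\lambda=(k+1)/\sigma$ and $\tau=1/(\lambda\rho)$, and suppose $\tau<1/2$. For $0<t_1<\tau$ and $1-\tau<t_2<1$, define $\phi$ by $\phi=\theta$ on $[t_1,t_2]$ and

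$$1/\phi'(t)=\psi(t)=1/\rho-\lambda(t_1-t)_+-\lambda(t-t_2)_+.$$

As $t_1$ increases from 0 to $\tau$, $\theta(0)-\phi(0)$ increases from 0 to $\infty$. So we can choose $t_1$ to make $\phi(0)=a$, and likewise $t_2$ to make $\phi(1)=b$.

Almost everywhere, $\psi'(t)$ is a supergradient of $(k+1)\log p(t,\cdot)$ at $\phi(t)$. Hence every absolutely continuous $\tilde\phi\in\mathscr G$ with the same end values satisfies

$$\Psi(\tilde\phi)-\Psi(\phi)\le\int_0^1\{\psi(\tilde\phi-\phi)\}'\,dt=0.$$

By Theorem 2, $\phi$ is the limit of $\hat\theta_n$. The estimator is thus uniformly consistent on $[\tau,1-\tau]$, although Theorem 1 shows that it is not consistent on all of $(0,1)$.

We have not found a formula for $g$ in the critical case $m\asymp n^{1/2}$, and we do not claim that the bound in Theorem 3 is sharp. For $k>1$, our results concern disjoint boxes. They do not cover the version with overlapping intervals which Sager and Thisted mention for a finite index set.
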